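# Sharp Backlog Laws near the Relaxed Stability Boundary in Time-correlated Wireless Networks with ARQ Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a downlink that serves at most $M$ of $N$ users per slot over positively correlated Markov ON/OFF channels, observed only through ARQ feedback. Ouyang, Eryilmaz and Shroff showed that, as $M$ grows, scheduling with dummy broadcasts approaches the stability region of a relaxed system with an average budget of $M$. We determine what this must cost in backlog. Arrivals are Bernoulli. Channel parameters and arrival rates are bounded away from degenerate values, so $N/M$ is bounded, but the users may otherwise all differ.

Let $\epsilon$ be the unused budget per user. We give an explicit formula for the minimum mean backlog per user, exact up to a factor $1+o(1)$ as $\epsilon\to0$. It bounds from below every policy, with or without broadcasts, that collects at most $M$ reports per slot on average. When $\epsilon\gg\sqrt{\ln N/N}$, it is attained under the per-slot constraint, without broadcasts, by a policy that knows the arrival rates. The formula yields three growth laws with their constants: $\ln(1/\epsilon)$, $\ln^2(1/\epsilon)$ and $1/\epsilon$. Which one applies depends on where the arrival rates lie relative to a sequence of breakpoints created by channel memory.

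## I. Introduction

A wireless scheduler is judged by the traffic it can carry and by the delay it imposes. With accurate Channel State Information (CSI), these goals can be compatible. Over ON/OFF channels, max-weight scheduling is throughput-optimal [3]. Under independence assumptions, its mean delay at a fixed load does not grow with the number of users [4].

When CSI comes only from ARQ feedback, a scheduler gains throughput by exploiting channel memory [5]–[7]. It keeps serving a user after an ACK and lets the channel recover after a NACK. A throughput-optimal policy under a long-term average budget was given in [2]. Ouyang, Eryilmaz and Shroff [1] then treated the *stringent* constraint of at most $M$ transmissions in every slot. By broadcasting a dummy packet in overloaded slots, they approach the *relaxed* stability region of [2] as $M\to\infty$. Later work on restless bandits gives general bounds on the reward lost to a per-slot constraint, including for heterogeneous arms [8]–[10].

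These results concern stability and average reward. They leave open whether the guarantee of [1] can be improved so that delay stays bounded while the throughput gap closes. We show that it cannot within the same feedback budget, and we find the exact rate at which the best delay grows.

The closest earlier work concerns queues whose channel state is observed. Berry and Gallager [11] proved a square-root tradeoff between delay and a strictly convex power cost. Neely [12] treated multiple users and obtained logarithmic delay for piecewise linear costs by partitioning the buffer. Sukumaran and Mukherji [13] showed, for monotone control of a single queue, that the order changes from $\ln(1/\epsilon)$ to $1/\epsilon$ at a corner of the cost function. We build on the buffer partition and on this distinction. In our problem the channel is hidden, and the cost curve is itself produced by controlling the belief. We are not aware of a published sharp backlog bound for this model, or of an earlier squared-logarithm law for tradeoffs of this kind.

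For Bernoulli arrivals and users satisfying the non-degeneracy condition (1) below, we prove the following.

- **An explicit formula.** We determine the minimum backlog under the relaxed constraint up to a factor $1+o(1)$, uniformly over heterogeneous populations of any size. The lower bound allows history-dependent policies and dummy broadcasts whose feedback counts toward the average budget.
- **A matching stringent policy.** If $\epsilon\gg\sqrt{\ln N/N}$, the same backlog is achievable with at most $M$ active users in every slot. The scale $\sqrt{\ln N/N}$ is also the smallest throughput gap provided by the bound in [1].
- **Three growth laws.** The backlog grows as $\ln(1/\epsilon)$ when the rates avoid the breakpoints, and as $\ln^2(1/\epsilon)$ when users with a common channel law have rates spread across them. It grows as $1/\epsilon$ when a positive fraction of the rates lie within $O(\epsilon)$ of a breakpoint.

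## II. System Model

### A. Downlink Scheduling Problem

A base station serves $N$ users whose channels $C_i[t]\in\{0,1\}$ are independent stationary Markov chains. We drop the user index when discussing one user, and write
$$p=p_{11},\qquad \alpha=p_{01},\qquad \beta=1-p,\qquad r=p-\alpha,\qquad b=\frac{\alpha}{1-r}.$$
The arrivals $A[t]$ are i.i.d. Bernoulli$(\lambda)$, independent across users and of the channels. Queues start empty.

In each slot, the scheduler chooses one of three actions for each user.

- *Idle:* nothing is sent or observed.
- *Data:* a queued packet is sent, and it is delivered if $C[t]=1$.
- *Probe:* the user responds to a dummy packet, sent individually or by broadcast.

After data or a probe, the scheduler learns $C[t]$. Let $a[t]$ indicate a non-idle action and $D[t]$ a delivery. Then $q[t+1]=q[t]-D[t]+A[t]$. A policy may use the whole observed history, randomization, and all model parameters.

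We compare two classes of policies:
$$\Phi_{str}:\ \sum_i a_i[t]\le M\ \text{ for all }t,\qquad\quad \Phi_{rel}:\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\,a_i[t]\le M.$$
Clearly $\Phi_{str}\subseteq\Phi_{rel}$. In the broadcasting algorithm of [1], the non-idle users are its "candidates." That algorithm belongs to $\Phi_{rel}$ whenever it averages at most $M$ candidates per slot; its thresholds are computed for an average of $K\le M$. Broadcasts that collect unlimited feedback are outside both classes.

Throughout, $\delta>0$ is fixed and every user is *regular*:
$$\min\{\alpha,\ \beta,\ r,\ \lambda,\ b-\lambda\}\ge\delta.\tag{1}$$
Unless stated otherwise, implied constants and the positive constant $\kappa$ depend only on $\delta$. The value of $\kappa$ may change between lines.

### B. Belief Values and Waiting Rules

The belief $\pi[t]$ is the conditional probability that $C[t]=1$. It becomes $p$ after an ACK, $\alpha$ after a NACK, and $\alpha+r\pi[t]$ after an idle slot. If the last report was a NACK $j$ slots ago, it equals
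$$v_j=b(1-r^j).$$
All other beliefs lie in $[b,p]$.

The *waiting rule* $\mathcal P_j$ serves the user exactly when $\pi[t]\ge v_j$, using a probe only if the queue is empty. These rules are standard [6], [7]. A cycle between NACKs contains $S$ ACKs and lasts $j+S$ slots, where
$$\Pr(S=0)=1-v_j,\qquad \Pr(S=k)=v_jp^{k-1}\beta\quad(k\ge1).$$
The ACK rate and the fraction of non-idle slots are therefore
$$R_j=\frac{v_j}{v_j+j\beta},\qquad u_j=\frac{v_j+\beta}{v_j+j\beta}.$$
We call $b=R_1>R_2>\cdots$ the *breakpoints*. When $\lambda=R_j$, the renewal-reward variance formula shows that arrivals minus ACKs have asymptotic variance
$$\sigma_j^2=R_j(1-R_j)+R_j(1-R_j)^2\,\frac{1+p-v_j}{\beta}$$
per slot.

### C. Stability Region and Minimum Backlog

We use the following averaging convention. For a policy with finite average backlog, $\langle Z\rangle$ denotes a limit of $T^{-1}\sum_{t<T}\mathbb EZ[t]$ along a sequence of horizons. We pass to a subsequence on which all averages in use converge.

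Let $\mathcal LV$ be the expected one-slot change of $V(q,\pi)$, given the history and the action. Queues change by at most one per slot, so finite average backlog implies $\mathbb Eq[T]=o(T)$. Hence $\langle D\rangle=\lambda$. Also, $\langle\mathcal LV\rangle=0$ for every bounded $V$.

Define
$$\nu_j=v_{j+1}-v_j,\qquad \omega_j=v_j-j\nu_j,\qquad s_j=1+\frac{\beta+\nu_j}{\omega_j},\qquad \ell_j(x)=s_jx-\frac{\nu_j}{\omega_j}.$$
The line $\ell_j$ joins $(R_{j+1},u_{j+1})$ to $(R_j,u_j)$. Since $v_j$ is strictly concave in $j$, the slopes $s_j$ strictly decrease. Thus $U=\max_j\ell_j$ is the convex interpolation of these points. Its slope jumps at $R_j$ by
$$\Delta_j=s_{j-1}-s_j>0\qquad(j\ge2).$$

The next lemma is a slot-by-slot form of the duality in [6].

**Lemma 1.** *For each $j\ge1$ there is a bounded function $h_j(\pi)$ such that*
$$\rho_j:=a-\ell_j(\pi\mathbf 1\{\text{data}\})+\mathcal Lh_j\ge0.$$
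*Equality holds exactly for idling at $\pi\le v_j$ and for sending data at $\pi\ge v_j$. For $j=O(1)$, we have $h_j=O(1)$, and every nonzero value of $\rho_j$ lies between $\kappa$ and $O(1)$. Every policy with finite average backlog satisfies $\langle a\rangle=\ell_j(\lambda)+\langle\rho_j\rangle$.*

**Proof:** See Appendix A. ∎

Thus $U(\lambda)$ is the least budget that supports rate $\lambda$, and the budget constraint of the relaxed region of [1], [2] reads $\sum_iU^i(\lambda_i)\le M$. We measure the distance to this boundary by
$$\epsilon=\frac1N\Big(M-\sum_iU^i(\lambda_i)\Big)>0.$$
Since $U^i(\lambda_i)\ge\delta$, we have $N/M<1/\delta$. Our objects of study are
$$Q_{x}=\inf_{\phi\in\Phi_x}\ \limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\mathbb Eq_i[t],\qquad x\in\{rel,str\}.$$
By Little's law, dividing by the mean arrival rate converts these backlogs into delays.

## III. Minimum Backlog under the Relaxed Constraint

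We first solve a single-user problem in which backlog has a small price $\eta$. We then choose the price to meet the common budget.

### A. The Single-user Problem

Let $l$ satisfy $R_{l+1}<\lambda\le R_l$. Condition (1) gives $l\le\delta^{-2}$. Put
$$d_1=\lambda-R_{l+1},\qquad d_2=R_l-\lambda.$$
The *excess* of a policy is $\chi=\langle a\rangle-U(\lambda)=\langle\rho_l\rangle$.

For $\lambda>R_j$, let $\theta_j$ be the positive root of
$$(1-\lambda+\lambda e^{-\theta})^j\Big(1+v_j\frac{z-1}{1-pz}\Big)=1,\qquad z=\lambda+(1-\lambda)e^\theta<\frac1p.\tag{2}$$
The left side is the moment generating function of ACKs minus arrivals in one cycle of $\mathcal P_j$. It is convex, has negative derivative at zero, and diverges as $z\uparrow1/p$. The root therefore exists and is unique. We write $\theta=\theta_{l+1}$.

Let $\Psi_1$ be the inverse of $y\mapsto e^y-1-y$ on $[0,\infty)$. Let $\Psi_2$ be the inverse of $y\mapsto-y-\ln(1-y)$ on $[0,1)$. Define
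$$H(\lambda,\eta)=\frac1\theta\,\Psi_1\Big(\frac{2\Delta_{l+1}d_1^2}{\sigma_{l+1}^2\eta}\Big)+\frac{\sigma_l^2}{2d_2}\,\Psi_2\Big(\frac{2\Delta_ld_2^2}{\sigma_l^2\eta}\Big).\tag{3}$$
The second term is omitted if $l=1$. At $d_2=0$ it takes its limiting value $\sigma_l\sqrt{\Delta_l/\eta}$.

**Lemma 2.** *The following hold uniformly over regular users.*

*(i) $\theta=\Theta(d_1)$ and $1/\theta=\sigma_{l+1}^2/(2d_1)+O(1)$.*

*(ii) $H$ is nonincreasing in $\eta$, and $\sqrt\eta\,H$ is nondecreasing.*

*(iii) $H=O(\eta^{-1/2})$, and $H\ge\kappa\ln(1/\eta)$ for $\eta\le1/2$.*

*(iv) If $\eta\to0$ and $\lambda'-\lambda=o(\sqrt\eta)$, then $H(\lambda',\eta)/H(\lambda,\eta)\to1$.*

**Proof:** See Appendix B. ∎

A *threshold policy* applies $\mathcal P_{j(q[t])}$ in slot $t$. Here $j(\cdot)$ is nonincreasing and takes at most three consecutive values, none larger than $l+2$.

**Proposition 1.** *For every $\gamma>0$ there is $\eta_0(\delta,\gamma)>0$ such that, for every regular user and every $\eta\le\eta_0$:*

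*(i) Every policy with finite average backlog satisfies*
$$\chi+\eta\langle q\rangle\ge(1-\gamma)\,\eta H(\lambda,\eta).$$
*This also holds for each user under an $N$-user policy.*

*(ii) Some threshold policy has a unique stationary distribution, with $\mathbb Eq^3\le\eta^{-3}$, and satisfies*
$$\chi+\eta\langle q\rangle\le(1+\gamma)\,\eta H(\lambda,\eta).$$

**Proof:** Away from breakpoints, an exponential test function controls how often the queue empties. Near a breakpoint, the difference of the two adjacent functions $h_j$ corrects the queue length so that every change in its drift has an exact price. We then compare with a controlled Brownian motion. Details are in Appendix C. ∎

**Remark:** The first term of (3) is the cost of a reserve of packets, without which runs of ACKs would be wasted on an empty queue. The second is the cost of congestion under $\mathcal P_l$, relieved by occasional use of the more expensive rule $\mathcal P_{l-1}$.

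### B. The $N$-user Problem

For a given population, define
$$\bar H(\eta)=\frac1N\sum_iH^i(\lambda_i,\eta),\qquad F(x)=\sup_{\eta>0}\Big\{\bar H(\eta)-\frac x\eta\Big\}.\tag{4}$$

**Proposition 2.** *As $\epsilon\to0$, uniformly over $N$, $M$ and all populations of regular users,*
$$Q_{rel}=(1+o(1))F(\epsilon),\qquad \kappa\ln(1/\epsilon)\le F(\epsilon)=O(1/\epsilon).$$

The upper bound comes from the next lemma, which also leaves the slack needed in Section IV.

**Lemma 3.** *Fix $\gamma\in(0,1/2)$ and let $\epsilon$ be small enough, depending on $\delta$ and $\gamma$. Take either $\lambda_i'=\lambda_i$ for all $i$, or $\lambda_i'=\lambda_i+\epsilon^2$ for all $i$. Each user can independently draw one of two threshold policies so that, in steady state at rates $\lambda_i'$,*
$$\sum_i\mathbb Ea_i\le M-\frac{\gamma\epsilon N}2,\qquad \frac1N\sum_i\mathbb Eq_i\le(1+O(\gamma))F(\epsilon),\qquad \mathbb Eq_i^3=O(\epsilon^{-6}).$$

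**Proof of Proposition 2 and Lemma 3:** See Appendix D. ∎

## IV. Minimum Backlog under the Stringent Constraint

The policies of Lemma 3 may activate more than $M$ users in a slot. We run them as independent virtual systems and let the real system follow them when possible. Preserving independent belief processes is the purpose of the broadcast in [1]. We preserve them by simulated feedback, following the virtual-advice idea of Hong, Xie, Chen and Wang [8]. A small stream of extra virtual arrivals clears the packets left behind by this simulation.

### A. Policy with Virtual Queues

**Algorithm $\mathrm{VQ}(\gamma)$.** Use frames of length $T=\lceil\epsilon^{-7}\rceil$.

1. **Start of a frame.** Independently for each user, draw a policy from Lemma 3 with $\lambda_i'=\lambda_i+\epsilon^2$. Draw a virtual state $(\hat q_i,\hat\pi_i)$ from its stationary distribution.
2. **Transmission.** A user is a *candidate* if its virtual policy is non-idle. If there are at most $M$ candidates, serve all of them, using a probe only when the real queue is empty. Otherwise the slot *overflows* and nobody is served.
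3. **Virtual feedback.** For each candidate, generate $\hat C_i\sim\text{Bernoulli}(\hat\pi_i)$. In an overflow slot, use a fresh coin. Otherwise use the real report $C_i$:
   - If $\hat\pi_i\le\pi_i$, set $\hat C_i=C_i$ with probability $\hat\pi_i/\pi_i$, and $\hat C_i=0$ otherwise.
   - If $\hat\pi_i>\pi_i$, set $\hat C_i=C_i$ with probability $(1-\hat\pi_i)/(1-\pi_i)$, and $\hat C_i=1$ otherwise.
4. **Virtual arrivals.** Copy each real arrival to the virtual queue. If there is no real arrival, add a virtual *token* with probability $\epsilon^2/(1-\lambda_i)$. Update the virtual state using these arrivals and $\hat C_i$.

### B. Performance of the Policy

**Proposition 3.** *Consider populations of regular users with $N\to\infty$, $\epsilon\to0$ and $\epsilon^2N/\ln N\to\infty$. For fixed $\gamma\in(0,1/2)$, policy $\mathrm{VQ}(\gamma)$ belongs to $\Phi_{str}$, and its backlog per user is eventually at most $(1+O(\gamma))F(\epsilon)$. Consequently,*
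$$Q_{str}=(1+o(1))\,Q_{rel}=(1+o(1))\,F(\epsilon).$$

**Proof:** Overflows are rare, and real and virtual beliefs coalesce early in each frame. The tokens then remove the difference between the queues. Details are in Appendix E. ∎

**Remarks:**

(1) In this range of $\epsilon$, dummy broadcasting within the average feedback budget cannot improve even the leading constant of the delay.

(2) Decisions use the current virtual queue length. Frames serve only to refresh the simulation, so their length does not enter the leading term.

## V. Three Growth Laws

**Proposition 4.** *Let all users be regular and let $\epsilon\to0$. The following hold for $Q=Q_{rel}$. They also hold for $Q=Q_{str}$ under the conditions of Proposition 3.*

*(i) If every rate stays a fixed positive distance from its user's breakpoints, then*
$$Q=(1+o(1))\Big(\frac1N\sum_i\frac1{\theta^i}\Big)\ln\frac1\epsilon.$$

*(ii) Suppose all users have the same fixed channel parameters. Suppose the empirical distribution function of their rates is uniformly within $O(\epsilon)$ of a fixed distribution function, whose density $f$ is bounded and is continuous at the breakpoints. Then*
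$$Q=\Big(\frac18\sum_j\sigma_j^2f(R_j)+o(1)\Big)\ln^2\frac1\epsilon.$$

*(iii) If at least $\delta N$ users have rates within $\epsilon/\delta$ of a breakpoint, then $Q=\Theta(1/\epsilon)$. For identical users with a fixed channel, a fixed $l\ge2$, $\lambda=(1-\zeta)R_l$ and $M/N=u_l+o(\zeta)$, where $\zeta\downarrow0$,*
$$Q=(1+o(1))\,\frac{\sigma_l^2}{2R_l\zeta}\Big[1-\frac{s_l}{\Delta_l}\ln\Big(1+\frac{\Delta_l}{s_l}\Big)\Big].\tag{5}$$

**Proof:** Each part evaluates (4). See Appendix F. ∎

**Remarks:**

(1) Breakpoints are natural operating points. For fixed weights, the optimal index policy of [2] randomizes for at most one user. Every other user that it serves follows a rule $\mathcal P_j$.

(2) Take the channel illustrated in [1], with $p=0.8$ and $\alpha=0.2$, and let $M/N=u_2=13/18$. Then $R_2=4/9$, $s_2=28/11$ and $\Delta_2=27/11$. Formula (5) gives about $0.426/\zeta$ packets per user, or a delay of about $0.958/\zeta$ slots.

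With $M-K=M^a$, $1/2<a<1$, and a large truncation level, the guarantee of [1] reaches $\zeta=\Theta(M^{a-1})$. At that load, every policy in $\Phi_{rel}$ has delay $\Omega(M^{1-a})$. Proposition 3 attains the optimal constant.

(3) The divergence comes from exploiting memory. Over i.i.d. channels, serving every nonempty queue uses the minimum budget $\lambda/b$. Under the relaxed constraint, the backlog then stays bounded as $\epsilon\to0$, provided $b-\lambda\ge\delta$.

## VI. Conclusion

For regular users with Bernoulli arrivals, we found the exact leading-order backlog needed to approach the relaxed stability boundary. It always diverges, at a rate between $\ln(1/\epsilon)$ and $1/\epsilon$ given by (3) and (4). A stringent policy without broadcasts attains it when $\epsilon\gg\sqrt{\ln N/N}$. For smaller $\epsilon$ the lower bound remains valid, but we do not determine $Q_{str}$. We also do not treat unknown arrival rates or broadcasts with unlimited feedback.

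## Appendix A: Proof of Lemma 1

Write $\nu=\nu_j$ and $\omega=\omega_j$. Define
$$\omega h_j(v_k)=-\nu(k-1)\quad(k\le j),\qquad \omega h_j(\pi)=\omega+\nu-\pi\quad(\pi\ge v_j).$$
The definitions agree at $v_j$. For a data action, substitution gives $\omega\rho_j=\omega+\nu-\pi-\omega h_j(\pi)$. Using also $\nu=(1-r)(b-v_j)$, we obtain:

| Action | Belief | $\omega\rho_j$ |
|---|---|---|
| idle | $v_k$, $k<j$ | $0$ |
| idle | $\pi\ge v_j$ | $(1-r)(\pi-v_j)$ |
| data | $v_k$, $k<j$ | $\omega+\nu k-v_k$ |
| data | $\pi\ge v_j$ | $0$ |

For a probe, $\rho_j$ equals its value for data plus $s_j\pi$. The third row is positive by strict concavity of $v_k$. Any belief above $v_j$ is at least $v_{j+1}$, and every belief is at least $\delta$. With (1), these facts give the uniform bounds. Averaging the definition of $\rho_j$ gives the last assertion. ∎

## Appendix B: Proof of Lemma 2

(i) Let $\Lambda(\vartheta)$ be the logarithm of the left side of (2) at argument $\vartheta$, with $j=l+1$. Let $\bar t$ be the mean cycle length. Uniformly for small $\vartheta$,
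$$\Lambda(\vartheta)=-\bar t\,d_1\vartheta+\tfrac12\big(\bar t\,\sigma_{l+1}^2+O(d_1)\big)\vartheta^2+O(\vartheta^3).$$
Hence $\theta=2d_1/\sigma_{l+1}^2+O(d_1^2)$ for small $d_1$. Continuity and compactness cover the remaining values.

(ii) Both $(e^y-1-y)/y^2$ and $(-y-\ln(1-y))/y^2$ increase from $1/2$. Therefore, for $k=1,2$,
$$\Psi_k\text{ is increasing, and }\Psi_k(x)/\sqrt x\text{ decreases from }\sqrt2.\tag{6}$$
This proves (ii).

(iii) The upper bound follows from (i) and (6). For any $d_0\ge d_1$, the same facts and $\Psi_1(x)\ge\ln(1+x)$ give
$$H\ge\frac\kappa{d_0}\ln\Big(1+\frac{\kappa d_0^2}\eta\Big).\tag{7}$$
Take $d_0=1$.

(iv) Pass to a subsequence. If the distance from $\lambda$ to the nearest breakpoint is at least a constant times $\sqrt\eta$, then both rates lie in the same segment. The quantities $d_1$, $d_2$ and $\theta$ change by factors $1+o(1)$, and (6) applies. Otherwise both rates are within $o(\sqrt\eta)$ of some $R_m$, and both values of $H$ equal $(1+o(1))\sigma_m\sqrt{\Delta_m/\eta}$. ∎

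## Appendix C: Proof of Proposition 1

The lower-bound arguments use only the one-slot law of a user given the scheduler's history. They therefore apply within an $N$-user system.

Under $\mathcal P_j$, the belief reaches $v_1$ within $j$ slots with probability at least $\delta$, from any initial belief. Consequently, for each bounded function $g(\pi)$ with stationary mean $\bar g$, the Poisson equation $g+\mathcal Lw=\bar g$ under $\mathcal P_j$ has a bounded solution $w$.

### 1. Exponential estimates

**Lemma 4.** *The constants below depend on $\theta'$ and are locally uniform in the user's parameters.*

*(i) If $\theta'>\theta$ is sufficiently close to $\theta$, every policy with finite average backlog satisfies $\langle e^{-\theta'q}\rangle=O(\chi)$.*

*(ii) Let $\lambda>R_j$ and $0<\theta'<\theta_j$. If a policy uses $\mathcal P_j$ whenever $q<k_0$, then $\langle\mathbf 1\{q=0\}\rangle=O(e^{-\theta'k_0})$.*

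**Proof:** In (i), put $j=l+1$. For $\mu>0$, set
$$x=\frac{1-\lambda+\lambda e^{-\theta'}}\mu,\qquad z=e^{\theta'}x,\qquad \Gamma=\frac{z-1}{1-pz}.$$
On the range $pz<1$, the quantity $x^j(1+v_j\Gamma)=x^j\,\mathbb Ez^S$ decreases continuously in $\mu$ from infinity to zero. Choose $\mu$ to make it equal to one. By (2), $\mu>1$ in (i) and $\mu<1$ in (ii).

Let $V=e^{-\theta'q}w(\pi)$, where
$$w(v_k)=x^{1-k}\quad(k\le j),\qquad w(\pi)=x(1+\pi\Gamma)\quad(\pi\ge v_j).$$
The definitions agree at $v_j$, and $w$ is bounded above and away from zero. Idling at $v_k$ with $k<j$ gives $V+\mathcal LV=\mu V$. Since $zw(p)=x(1+\Gamma)$, sending data at any belief gives
$$V+\mathcal LV=\mu e^{-\theta'q}x(1+\pi\Gamma).\tag{8}$$
This equals $\mu V$ when $\pi\ge v_j$.

For (i), we have $x<1$ and hence $\Gamma>0$. The sequence $k\ln x+\ln(1+v_k\Gamma)$ is concave and vanishes at $k=0$ and $k=l+1$. It is therefore nonnegative at $k=l$, so (8) is at least $\mu V$ at $\pi=v_l$.

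Every action with $\rho_l=0$ thus has $\mathcal LV\ge(\mu-1)V$. All other actions have $\rho_l\ge\kappa$. Hence $\mathcal LV\ge(\mu-1)V-O(\rho_l)$, and averaging proves (i).

For (ii), a probe gives a smaller expected value of $V$ than (8). So $\mathcal LV\le(\mu-1)V$ when $q<k_0$. When $q\ge k_0$, we have $V+\mathcal LV=O(e^{-\theta'k_0})$. Averaging gives $\langle V\rangle=O(e^{-\theta'k_0})$. ∎

### 2. A drift identity near a breakpoint

Fix a breakpoint $R_m$ with $m\ge2$ and $m\in\{l,l+1\}$. Write
$$d=R_m-\lambda,\quad \sigma=\sigma_m,\quad \Delta=\Delta_m,\quad \rho_R=\rho_{m-1},\quad \rho_L=\rho_m,\quad \psi=\frac{h_{m-1}-h_m}\Delta.$$
For a constant $c$, put $n=c-q-\psi(\pi)$. Since $\ell_{m-1}(x)-\ell_m(x)=\Delta(x-R_m)$, Lemma 1 gives
$$\mathcal Ln=d-\frac{\rho_R-\rho_L}\Delta,\qquad \langle\rho_R\rangle=\chi+\Delta d^+,\qquad \langle\rho_L\rangle=\chi+\Delta d^-,\tag{9}$$
where $d^\pm=\max(\pm d,0)$. Call an action *nominal* if it agrees with $\mathcal P_m$ and is not a probe. Nominal actions have $\rho_R=\rho_L=0$. All others have $\rho_R+\rho_L\ge\kappa$.

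The following function comes from singular control of Brownian motion [14]. Fix $\gamma\in(0,1/2)$ and take $\tilde\sigma^2=(1\pm\gamma)\sigma^2$. Set $Y(n)=0$ for $n\le0$, and
$$Y'(n)=\frac{2\eta}{\tilde\sigma^2}\int_0^ne^{-2dx/\tilde\sigma^2}\,\mathrm dx\qquad(n\ge0).$$
Then $Y,Y'\ge0$, and
$$d\,Y(n)+\tfrac12\tilde\sigma^2Y'(n)=\eta n^+.\tag{10}$$

Define $L$ by $Y(L)=\Delta$, and let $\tilde G=L-\Delta d^+/\eta$. Integration gives
$$\tilde G=\frac{\tilde\sigma^2}{2|d|}\Psi_k\Big(\frac{2\Delta d^2}{\tilde\sigma^2\eta}\Big),$$
with $k=1$ for $d<0$, with $k=2$ for $d>0$, and with the limiting value at $d=0$. Let $G$ be the same expression with $\sigma$ in place of $\tilde\sigma$. By (6), $|\tilde G-G|\le\gamma G$.

For $B\ge0$ and $n\le L+B$, we have
$$Y'(n)=O\big(\eta(\tilde G+B)+d^-Y(n)\big).\tag{11}$$
For $d\le0$ this follows from (10). For $d>0$, use $Y'(L)=2\eta\tilde G/\tilde\sigma^2$ and $0\le Y''\le2\eta/\tilde\sigma^2$.

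**Lemma 5.** *Suppose $|d|$ is small enough, depending on $\delta$ and $\gamma$. For any $c$ and any policy with finite average backlog, put $\mathcal E=\langle(\rho_R+\rho_L)Y'(n)\rangle+\eta$. Then*
$$\eta\langle n^+\rangle\le\Delta^{-1}\langle Y(n)(\rho_R-\rho_L)\rangle+O(\mathcal E)\quad\text{if }\tilde\sigma^2=(1-\gamma)\sigma^2,\tag{12}$$
$$\eta\langle n^+\rangle\ge\Delta^{-1}\langle Y(n)(\rho_R-\rho_L)\rangle-O(\mathcal E)\quad\text{if }\tilde\sigma^2=(1+\gamma)\sigma^2.\tag{13}$$

**Proof:** We use a perturbed test function [15]. Let $g(\pi)$ be the second moment of the increment of $n$ under the nominal action.

When $d=0$, these increments are martingale differences by (9). Their sums differ from ACKs minus arrivals by a bounded amount, so $\bar g=\sigma^2$. Changing $\lambda$ affects only the independent arrival term. Thus $\bar g=\sigma^2+O(|d|)$ in general.

Let $w$ solve $g+\mathcal Lw=\bar g$ under $\mathcal P_m$, and set
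$$V=\int_0^nY(x)\,\mathrm dx+\tfrac12Y'(n)w(\pi).$$
This function is bounded because $n$ is bounded above. The increments of $n$ are $O(1)$. Within $O(1)$ of $n$, we have $Y''=O(\eta+|d|Y'(n))$. Taylor's formula therefore gives
$$\mathcal LV=Y\mathcal Ln+\tfrac12\sigma^2Y'+O\big((|d|+\rho_R+\rho_L)Y'+\eta\big).$$
By (9) and (10), the first two terms equal
$$\eta n^+-\Delta^{-1}Y(\rho_R-\rho_L)+\tfrac12(\sigma^2-\tilde\sigma^2)Y'.$$
For small $|d|$, the last term dominates $O(|d|)Y'$ with the required sign. Now use $\langle\mathcal LV\rangle=0$. ∎

### 3. Reduction to three cases

By compactness, it suffices to prove the proposition along sequences in which $\eta\to0$, the user's parameters converge, and $l$ is constant. In the rest of this appendix, constants may depend on the limit and on the fixed auxiliary values $\gamma$ and $\theta'$. Lemma 2 gives $H\to\infty$ and $\eta H\to0$.

- **Case (a):** $d_1$ and $d_2$ stay away from zero. Then $H\sim\theta^{-1}\ln(1/\eta)$.
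- **Case (b):** $d_1\to0$. Take $m=l+1$, so $d<0$. Then $H\sim G$. Letting $d_0$ be arbitrarily small in (7) shows that $\ln(1/\eta)=o(H)$.
- **Case (c):** $d_2\to0$. Take $m=l$, so $d\ge0$ and, by (1), $m\ge2$. Then $H\sim G+\theta^{-1}\ln(1/\eta)$.

In cases (a) and (c), $\theta$ has a positive limit. At the end of each argument we let $\gamma\to0$ and, in these two cases, let $\theta'$ tend to that limit.

### 4. Lower bound

We may assume $\chi\le\eta H$, since otherwise there is nothing to prove. In cases (b) and (c), (9) then gives $\langle\rho_R+\rho_L\rangle=o(1)$.

*Case (a).* Lemma 4(i) and Jensen's inequality give $e^{-\theta'\langle q\rangle}=O(\eta H)$. Hence $\langle q\rangle\ge(1-o(1))\ln(1/\eta)/\theta'$.

*Case (b).* Use (12) with $c=L-\|\psi\|_\infty$. Then $n\le L$ and $Y\le\Delta$. By (11),
$$\mathcal E=o(\eta H)+O(|d|)\langle Y\rho_R\rangle+O(|d|)\langle Y\rho_L\rangle.$$
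The middle term is $o(\eta H)$, because $\langle\rho_R\rangle=\chi$. The last is absorbed by $-\Delta^{-1}\langle Y\rho_L\rangle$ in (12). Since $n^+\ge n$ and $L=\tilde G$, we obtain
$$\chi+\eta\langle q\rangle\ge\eta\tilde G-o(\eta H).$$

*Case (c).* Take $\theta'$ as in Lemma 4(i), and define $k_0$ by $e^{\theta'k_0}=1/(\eta H^2)$. Then $k_0=\ln(1/\eta)/\theta'-o(H)$. Use (12) with $c=L+k_0$.

By (11), $Y'=O(\eta H)$ up to the largest possible value of $n$. Thus $\mathcal E=o(\eta H)$, and
$$Y(n)\le\Delta+O(\eta H)(n-L)^+\le\Delta+O(\eta H)\,e^{\theta'(k_0-q)}.$$
Lemma 4(i) and $\rho_R=O(1)$ now give
$$\Delta^{-1}\langle Y\rho_R\rangle\le\langle\rho_R\rangle+O(\eta He^{\theta'k_0}\chi)=\chi+\Delta d+O(\eta).$$
Substituting in (12) and using $\eta L-\Delta d=\eta\tilde G$ yields
$$\chi+\eta\langle q\rangle\ge\eta(\tilde G+k_0)-o(\eta H).$$
This proves part (i).

### 5. Upper bound

Each policy below uses a fixed rule $\mathcal P_j$ when $q\ge k_1$, with $R_j-\lambda$ bounded away from zero. After adding a bounded Poisson correction $w(\pi)$, the queue has bounded increments and drift $\lambda-R_j$ in that region.

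For small $\vartheta>0$, the function $V=e^{\vartheta(q+w-k_1)}$ consequently satisfies $\mathcal LV\le-\kappa V+O(1)$. The policy visits finitely many beliefs, and $(0,v_1)$ is reachable from every state. It therefore has a unique stationary distribution, which gives its long-run averages and satisfies
$$\mathbb Ee^{\vartheta(q-k_1)}=O(1).\tag{14}$$
In every case below, $k_1=o(1/\eta)$. Hence $\mathbb Eq^3\le\eta^{-3}$ eventually.

*Case (a).* Take $\theta'$ below the limit of $\theta$, and set $k_0=k_1=\lceil\ln(1/\eta)/\theta'\rceil$. Use $\mathcal P_{l+1}$ when $q<k_0$ and $\mathcal P_l$ otherwise. Then $\rho_l=0$ unless $q=0$. Lemma 4(ii) gives $\chi=O(\eta)$, and (14) gives $\langle q\rangle\le k_0+O(1)$.

*Cases (b) and (c).* Take $\tilde\sigma^2=(1+\gamma)\sigma^2$, and take $\theta'>0$ below the limit of $\theta_{m+1}$. Set
$$k_0=\lceil\ln(1/\eta)/\theta'\rceil,\qquad c=L+k_0+\|\psi\|_\infty,\qquad k_1=\lceil c+\|\psi\|_\infty\rceil.$$
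Use $\mathcal P_{m+1}$ for $q<k_0$, use $\mathcal P_m$ for $k_0\le q<k_1$, and use $\mathcal P_{m-1}$ for $q\ge k_1$. The three zones behave as follows.

- In the upper zone, $n\le0$, so $Y=Y'=0$. Also $\rho_R=0$.
- In the middle zone, $\rho_R=\rho_L=0$.
- In the lower zone, $L\le n\le L+k_0+O(1)$, so $Y\ge\Delta$. Also $\rho_L=0$ except for probes at $q=0$. For these probes, Appendix A gives $\rho_R-\rho_L\ge\Delta\pi$.

Thus $\rho_R-\rho_L\ge\kappa(\rho_R+\rho_L)$ throughout the lower zone. Lemma 4(ii) shows that the average of $(\rho_R-\rho_L)\mathbf 1\{q<k_0\}$ is at least $\langle\rho_R\rangle-O(\eta)$. From (11) and (13),
$$\eta\langle n^+\rangle\ge\big(1-O(d^-+\eta H)\big)\langle\rho_R\rangle-O(\eta).$$

By (14), $\langle n^+\rangle\le L+k_0-\langle q\rangle+O(1)$. Substitute $\langle\rho_R\rangle=\chi+\Delta d^+$, and use $d^+d^-=0$ and $d\to0$. This gives
$$(1-o(1))\chi+\eta\langle q\rangle\le\eta(\tilde G+k_0)+o(\eta H).$$
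In case (b), $k_0=o(H)$. In case (c), $\theta_{m+1}=\theta$. Part (ii) follows. ∎

## Appendix D: Proof of Proposition 2 and Lemma 3

Lemma 2(iii) gives $F(\epsilon)=O(1/\epsilon)$ and, for small $\epsilon$, $F(\epsilon)\ge\bar H(\epsilon)-1\ge\kappa\ln(1/\epsilon)$. By Lemma 2(ii), $\bar H(\eta)\le c\bar H(c^2\eta)$ for $c\ge1$. Hence
$$F(x/c)\le cF(x)\qquad(c\ge1).\tag{15}$$

**Lower bound.** For a policy in $\Phi_{rel}$ with finite backlog, the users' excesses average at most $\epsilon$. Proposition 1(i) shows that its backlog per user is at least $(1-\gamma)\bar H(\eta)-\epsilon/\eta$ for every $\eta\le\epsilon$. Since $\bar H$ is nonincreasing, allowing $\eta>\epsilon$ raises the supremum by at most one. By (15),
$$Q_{rel}\ge(1-\gamma)F\Big(\frac\epsilon{1-\gamma}\Big)-1\ge(1-\gamma)^2F(\epsilon)-1.$$

**Lemma 3.** Let $\eta_k=\epsilon(1+\gamma)^{-k}$. Apply Proposition 1(ii) at rates $\lambda_i'$, with $\delta/2$ in place of $\delta$. Let $\chi_k$ and $Q_k$ be the resulting population averages of excess and backlog. As long as $\eta_k$ is at least a constant times $\epsilon^2$, Lemma 2(iv) lets us arrange that
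$$\chi_k+\eta_kQ_k\le(1+\gamma)\eta_k\bar H(\eta_k).$$
The right side is $O(\sqrt{\eta_k})$. There is therefore a first $k$ with $\chi_k\le(1-\gamma)\epsilon$, and it has $\eta_k\ge\kappa\epsilon^2$.

If $k=0$, use these policies, for which $Q_0\le(1+\gamma)(F(\epsilon)+1)$. Otherwise, mix choices $k-1$ and $k$ so that the mean excess equals $(1-\gamma)\epsilon$. Both choices satisfy $\chi+\eta_kQ\le(1+\gamma)^2\eta_k\bar H(\eta_k)$. By (15), the mixture has backlog at most
$$(1+\gamma)^2F\Big(\frac{(1-\gamma)\epsilon}{(1+\gamma)^2}\Big)\le\frac{(1+\gamma)^4}{1-\gamma}F(\epsilon).$$

In either case, the total activity is at most
$$\sum_iU^i(\lambda_i)+O(N\epsilon^2)+(1-\gamma)\epsilon N\le M-\gamma\epsilon N/2.$$
The third moments are at most $\eta_k^{-3}=O(\epsilon^{-6})$. This proves Lemma 3. Taking $\lambda_i'=\lambda_i$ and then $\gamma\to0$ completes the proof of Proposition 2. ∎

## Appendix E: Proof of Proposition 3

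Given the scheduler's history, the real channel states are independent with means $\pi_i$. Steps 3 and 4 therefore give the virtual systems their prescribed independent transitions. Within a frame, these systems are independent, stationary, and independent of earlier frames.

By Lemma 3 and Hoeffding's inequality, a slot overflows with probability at most
$$P_0=\exp(-\gamma^2\epsilon^2N/2).$$
Our assumption makes $P_0$ smaller than every fixed power of $\epsilon$.

**Coalescence.** Fix a user and a frame, and count time from the start of that frame. Whenever the user is served, $\hat C=C$ with probability $1-|\pi-\hat\pi|\ge1-r\ge2\delta$. After such a match, the two beliefs and all subsequent reports agree until an overflow occurs.

The user is a candidate at least once in every $O(1)$ slots. Let $\tau$ count the slots through the first match, and set $\tau=T$ if the frame has an overflow or no match. Conditionally on earlier frames,
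$$\mathbb E\tau^3\le O(1)+T^4P_0=O(1).$$

**Difference between the queues.** Let $X_f$ be the real queue length at the start of frame $f$. Let $J_t\sim\mathrm{Bin}(t,\epsilon^2)$ count the tokens in its first $t$ slots, and let $Z_t=(q[t]-\hat q[t])^+$.

Initially $Z_0\le X_f$. Before time $\tau$, $Z_t$ increases by at most one per slot. Afterward it never increases, and each token lowers it by one unless it is already zero. For $0\le t\le T$, before the next resampling,
$$Z_t\le(X_f+2\tau-J_t)^+\le\big(X_f+2\tau-\tfrac12\epsilon^2t\big)^++\big(\tfrac12\epsilon^2t-J_t\big)^+.\tag{16}$$
We also have the Chernoff bound $\Pr(J_t\le\epsilon^2t/2)\le e^{-\epsilon^2t/8}$.

**Queue lengths at frame boundaries.** Put
$$\xi_f=2\tau+\hat q[T]+\big(\tfrac12\epsilon^2T-J_T\big)^+.$$
There is $s=O(\epsilon^{-2})$ such that the conditional third moment of $\xi_f$ is at most $s^3$. Since $\epsilon^2T/2\ge2s$ for small $\epsilon$, (16) gives
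$$X_{f+1}\le(X_f-2s)^++\xi_f.$$
By Minkowski's inequality,
$$\mathbb E[X_{f+1}^3\mid\text{earlier frames}]\le\max(X_f-s,s)^3\le X_f^3-sX_f^2+5s^3.$$
Summing over frames shows that the average of $\mathbb EX_f^2$ is at most $5s^2$.

**Average backlog.** With $W=X_f+2\tau$, summing (16) over the frame gives
$$\sum_{t<T}\mathbb EZ_t\le\mathbb E\big[W+W^2/\epsilon^2\big]+O(\epsilon^{-2}).$$
The long-run average of $\mathbb EZ_t$ is therefore $O(\epsilon^{-6}/T)=O(\epsilon)$. Since $q\le\hat q+Z$, Lemma 3 bounds the real backlog per user by $(1+O(\gamma))F(\epsilon)+O(\epsilon)$. Finally, $Q_{str}\ge Q_{rel}$ and $\gamma$ is arbitrary. ∎

## Appendix F: Proof of Proposition 4

By Propositions 2 and 3, it suffices to evaluate $F(\epsilon)$. Lemma 2(iii) shows that the expression maximized in (4) is negative for $\eta<\kappa\epsilon^2$, so we may discard that range.

(i) Here $H^i=(1/\theta^i)\ln(1/\eta)+O(1)$ for $\eta\le1$, and $H^i=O(1)$ for $\eta>1$. Maximizing gives
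$$F(\epsilon)=\Big(\frac1N\sum_i\frac1{\theta^i}\Big)\ln\frac1\epsilon+O(1).$$

(ii) For $c$ bounded away from zero and infinity, $\Psi_1(cx)=\ln^+x+O(\min\{1,\sqrt x\})$. Also $\Psi_2(x)\le\min\{1,\sqrt{2x}\}$. By Lemma 2(i), for $\eta\le1/2$,
$$H=\frac{\sigma_{l+1}^2}{2d_1}\ln^+\frac{d_1^2}\eta+O\Big(\ln\frac1\eta+\frac1{\min(d_1,d_2)+\sqrt\eta}\Big).$$
As functions of $\lambda$, both the main term and the error envelope have total variation $O(\eta^{-1/2})$. Replacing their empirical averages by integrals against $f$ costs $O(\epsilon/\sqrt\eta)=O(1)$.

The error envelope integrates to $O(\ln(1/\eta))$. For fixed $d_0>0$,
$$\int_{\sqrt\eta}^{d_0}\frac{\ln(x^2/\eta)}{2x}\,\mathrm dx=\frac18\ln^2\frac{d_0^2}\eta.$$
Rates with $d_1>d_0$ contribute only a multiple of $\ln(1/\eta)$. By continuity of $f$ at the breakpoints, uniformly for $\kappa\epsilon^2\le\eta\le\epsilon$,
$$\bar H(\eta)=(c_*+o(1))\ln^2(1/\eta),\qquad c_*=\frac18\sum_j\sigma_j^2f(R_j).$$

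Taking $\eta=\epsilon$ gives the lower bound. For $\eta<\epsilon/\ln^3(1/\epsilon)$, the expression in (4) is negative. For larger $\eta$, monotonicity bounds it by $(c_*+o(1))\ln^2(1/\epsilon)$.

(iii) For $\eta=x\epsilon^2$ with $x\ge1$, each user within $\epsilon/\delta$ of a breakpoint has $H\ge\kappa/\sqrt\eta$. Hence
$$F(\epsilon)\ge\frac1\epsilon\Big(\frac\kappa{\sqrt x}-\frac1x\Big).$$
A sufficiently large constant $x$ gives $F(\epsilon)=\Omega(1/\epsilon)$. Proposition 2 gives the matching order.

For identical users, $d_2=\zeta R_l$ and $\epsilon=(1+o(1))s_ld_2$. The first term of (3) is $O(\ln(1/\epsilon))$ on the relevant range. Put $y=\Psi_2\big(2\Delta_ld_2^2/(\sigma_l^2\eta)\big)$ and $c=\epsilon/(\Delta_ld_2)$. Then
$$F(\epsilon)=\frac{\sigma_l^2}{2d_2}\max_{0\le y<1}\big\{y+c\,(y+\ln(1-y))\big\}+O\Big(\ln\frac1\epsilon\Big).$$
The maximum occurs at $y=1/(1+c)$ and equals $1-c\ln(1+1/c)$. Since $c\to s_l/\Delta_l$, this proves (5). ∎
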